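# Two-sided Non-asymptotic Analysis of Compressive Fisher Discriminants with Unequal Covariances and Sub-Gaussian Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the generalisation error of the compressive Fisher linear discriminant (FLD) from above and below, with a remainder that involves neither the ambient dimension nor any condition number. The two Gaussian classes may have unrelated covariances, and the projection may have any i.i.d. sub-Gaussian entries. As a corollary we obtain bounds in terms of the effective dimension whose leading terms are attained, including the exact worst-case price that each class pays for covariance misspecification. For some spectra the error does not concentrate. We show that even then its distribution is asymptotically the same for sub-Gaussian and Gaussian projections.

**Keywords:** Fisher discriminant classification, random projection, effective dimension, covariance misspecification, universality

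## 1. Introduction

Let $\mathcal T_N$ be a sample of $N$ labelled points from a distribution on $\mathbb R^d\times\{0,1\}$, where $d$ is arbitrarily large. Compressive FLD multiplies each input by a random $k\times d$ matrix $R$ and fits the rule of Fisher (1936) to the result. We study the generalisation error of the resulting classifier $\hat h^R$,
$$\mathrm{Err}(R)=\Pr_{x,y}[\hat h^R(x)\ne y\mid \mathcal T_N,R].$$

Following Durrant & Kabán (2010), Kabán (2015, Theorem 6) bounded this error for Gaussian classes with different covariances, replacing $d$ by the effective rank $r(\Sigma)=\operatorname{Tr}\Sigma/\lambda_{\max}(\Sigma)$. That bound is one-sided and sees the class means only through their Euclidean distance. It pays for unequal covariances through a condition number that can grow with $d$. It also needs a Gaussian $R$, and the paper leaves the sub-Gaussian case open.

Later work has treated ensembles of projections (Durrant & Kabán, 2015). Exact limits have also been found for classes with a common covariance when $d$, $k$ and $N$ grow proportionally (Elkhalil et al., 2019; Niyazi et al., 2020, 2024).

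We give a two-sided, finite-sample formula for unequal covariances and sub-Gaussian $R$. From it we deduce optimal bounds in terms of the effective dimension, free of condition numbers. We also compare sub-Gaussian with Gaussian projections for every spectrum. The results use the following refinement of the effective rank.

**Definition 1** *For a positive definite $\Sigma$ let*
$$\mathrm{df}(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda I)^{-1},\qquad \nu(\lambda)=\lambda\operatorname{Tr}\Sigma(\Sigma+\lambda I)^{-2}.$$
*Let $\lambda_m$ solve $\mathrm{df}(\lambda_m)=m$, with $\lambda_m=0$ if $m\ge d$. Put $G_m=(\Sigma+\lambda_mI)^{-1}$, $G=G_k$ and $\nu=\nu(\lambda_k)\le k$. For symmetric $S$ put*
$$G[S]=GSG+\lambda_k\frac{\operatorname{Tr}SG^2}{\operatorname{Tr}\Sigma G^2}\,G^2 .$$

Implicit differentiation shows that $-G[S]$ is the derivative of $G$ as $\Sigma$ moves in direction $S$ with $k$ fixed. Also $G[\Sigma]=G$.

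Throughout, $3\le k<d$, and the entries of $R$ are i.i.d. sub-Gaussian with mean 0 and variance 1. Positive constants $C,c$ depend only on their sub-Gaussian norm and, in Section 3, on a number $c_0$. We fix $t\ge\log k$ and write
$$\eta_x=(\log k)^3\sqrt{t/x}.$$
"W.h.p." means with probability at least $1-e^{-t}$. Polynomially many (in $k$) such statements hold together after a change of constants, since $t$ can be replaced by a multiple of itself. Symbols introduced inside a proof are local to it.

Section 2 deals with the projection, and Section 3 with the classifier.

## 2. Dimension-free Bounds on the Inverse of a Compressed Covariance

### 2.1. Background

The projection enters FLD through matrices of the form
$$Q=R^T(R\Sigma R^T)^{-1}R,\qquad P=\Sigma^{1/2}Q\Sigma^{1/2}.$$
Here $P$ is the orthogonal projector onto the range of $\Sigma^{1/2}R^T$. Bounding $Q$ by extreme eigenvalues discards all directional information, so we use the known principle that $Q$ behaves like $G$. Dereziński et al. (2020) proved this in expectation under a stable rank condition. LeJeune et al. (2024) obtained first- and second-order versions in proportional asymptotics. We need a version with exponential confidence for arbitrary spectra. We prove it by a row-by-row martingale with a moving ridge parameter, an idea of Cheng & Montanari (2024).

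When $\nu$ is small, $Q$ stays random and we need a comparison of distributions. Related universality results concern embedding thresholds (Oymak & Tropp, 2018), mean approximation errors on randomly rotated inputs (Yang, 2026), and the far tail of the least singular value (Häggblom, 2026). We borrow from Tao & Vu (2010) the device of conditioning on most rows and applying a central limit theorem to the rest.

We will use these standard facts, in which $r$ is a row of $R$ written as a column.

**Lemma 2**

*(a) (Rudelson & Vershynin, 2013.) For a fixed matrix $H$,*
$$\Pr\{|r^THr-\operatorname{Tr}H|>u\}\le2\exp\big(-c\min(u^2/\|H\|_F^2,\ u/\|H\|)\big).$$
*Hence $r^THr-\operatorname{Tr}H$ has sub-exponential norm at most $C\|H\|_F$, and $\|Ar\|$ has $L^p$ norm at most $C_p\|A\|_F$.*

*(b) (Liaw et al., 2017.) If $R_s$ consists of $s$ rows of $R$ and $A$ is fixed, then w.h.p., for all $y$,*
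$$\|R_sAy\|\ge\sqrt s\,\|Ay\|-C(\|A\|_F+\sqrt t\|A\|)\|y\|.$$

*(c) (Rudelson & Vershynin, 2008.) $R$ has rank $k$ with probability at least $1-e^{-ck}$.*

*(d) (Bernstein.) A sum of martingale differences whose conditional sub-exponential norms are bounded by numbers $\sigma_j$ is w.h.p. at most $C(\sqrt{t\sum\sigma_j^2}+t\max\sigma_j)$ in absolute value.*

*(e) (Pisier, 1986.) A function $f$ of a standard Gaussian vector satisfies $\|f-\mathrm Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$ for $p\ge2$.*

We include the event in (c) in all high-probability events. We also need that a standard Gaussian $m\times m$ matrix $\Gamma$ satisfies
$$\Pr\{\|\Gamma^{-1}\|_F>u\sqrt m\}\le C/u.\tag{1}$$
The argument is that of Sankar et al. (2006). For an independent standard Gaussian vector $g$, the norm $\|\Gamma^{-1}g\|$ is distributed as $\|g\|/|g'|$ with an independent $g'\sim\mathcal N(0,1)$. Given $\Gamma$, it exceeds $\|\Gamma^{-1}\|_F/2$ with probability at least $c$, by the Paley–Zygmund inequality.

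### 2.2. Bounds for arbitrary spectra

**Lemma 3 (Approximation of $Q$)** *Fix $\Sigma\succ0$, a vector $\delta$, and matrices $0\preceq S,S'\preceq\Sigma$. Each of the following holds w.h.p.*

*(a) If $s<k$ is a positive integer with $\eta_s\le c$, then*
$$(1-C\eta_s)\,\delta^TG_{k-s}\delta\le\delta^TQ\delta\le\delta^TG_{k+s}\delta+C\eta_s\,\delta^T\Sigma^{-1}\delta .$$

*(b) If $\eta_k\le c$, then $|\operatorname{Tr}S'(Q-G)|+|\operatorname{Tr}S'(QSQ-G[S])|\le Ck\eta_k$.*

*(c) If $\eta_\nu\le c$, then $|\delta^T(Q-G)\delta|+|\delta^T(QSQ-G[S])\delta|\le C\eta_\nu\,\delta^TG\delta$.*

**Lemma 4 (Comparison with a Gaussian projection)** *Let $\delta^T\Sigma^{-1}\delta\le1$ and $0\preceq S\preceq\Sigma$. Then $R$ can be coupled with a standard Gaussian $R'$ so that their values of $(\delta^TQ\delta,\ \delta^TQSQ\delta)$ differ by at most $Ck^{-c}$, with probability at least $1-Ck^{-c}$.*

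**Remark 5** Since $k\ge\operatorname{Tr}\Sigma/(\lambda_{\max}+\lambda_k)$, we have $\nu\ge k\lambda_k/(\lambda_{\max}+\lambda_k)\ge k(1-k/r(\Sigma))$. So $\nu$ is of order $k$ when $k\le r(\Sigma)/2$. It is also of order $k$ for eigenvalues $j^{-\alpha}$ with $\alpha>1$ and $d\ge2k$, although $r(\Sigma)$ is then bounded.

**Example 1** Let $R$ be Gaussian, $d=k+1$, $\Sigma=\operatorname{diag}(L,\dots,L,1,1)$ and $\delta=e_d$. As $L\to\infty$, the range of $P$ tends to the span of $e_1,\dots,e_{k-1}$ and a uniformly random line in the remaining plane. Thus $\nu\to1/2$ and $\delta^TQ\delta\to\cos^2\theta$ with $\theta$ uniform. No deterministic approximation is possible here, however large $k$ is.

**Proof of Lemma 3.** Comparing eigenvalues one at a time gives, for $x>0$,
$$\tfrac{x}{1+x}\,\nu(\lambda)\le \mathrm{df}(\lambda)-\mathrm{df}((1+x)\lambda)\le x\,\nu(\lambda).\tag{2}$$
Also, $\nu(\lambda)$ changes by a factor of at most 2 if every eigenvalue of $\Sigma/\lambda$ does. Scale $\Sigma$ so that $k\lambda_k=1$.

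*Step 1: adding the rows one at a time.* Let $F_j$ be the orthogonal complement of $\Sigma^{1/2}r_1,\dots,\Sigma^{1/2}r_j$. Let $M_j(\gamma)$ be the inverse of the compression of $I+\gamma\Sigma$ to $F_j$, extended by zero. Put $M_j=M_j(k-j)$ and $\theta_j=\operatorname{Tr}\Sigma M_j$. Then $M_0=I-\Sigma G$, $\theta_0=1$ and $M_k=I-P$.

Fix an integer $\ell$ with $Ct\log k\le\ell\le k$. Define the stopping time $J$ to be $k$ if $u^T\Sigma u\le1/\ell$ for all unit $u\in F_{k-\ell}$, and $k-\ell$ otherwise. For fixed $\|v\|\le1$ and $0\preceq B\preceq I$, we claim that w.h.p., for all $j\le J$,
$$|\theta_j-1|\le\tfrac12,\qquad |v^T(M_j-M_0)v|\le C\sqrt{t/\ell},\qquad|\operatorname{Tr}B(M_j-M_0)|\le Ct\log^2k.\tag{3}$$

Stop the process also when the first inequality fails. Before stopping, put
$$\tilde M=M_j(k-j-1),\quad \Gamma=\Sigma^{1/2}\tilde M\Sigma^{1/2},\quad \tilde\theta=\operatorname{Tr}\Gamma,\quad \rho_j=1/\max(k-j-1,\ell).$$
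Then $\|\Gamma\|\le\rho_j$. The identity $\tilde M-M_j=M_j\Sigma\tilde M$ gives $0\le\tilde\theta-\theta_j\le\rho_j\theta_j$.

For $X\succeq0$ let $H=\Sigma^{1/2}\tilde MX\tilde M\Sigma^{1/2}$, and let $r=r_{j+1}$. The same identity and the rank-one update formula give
$$\operatorname{Tr}X(M_{j+1}-M_j)=\operatorname{Tr}H-\operatorname{Tr}(H\Sigma^{1/2}M_j\Sigma^{1/2})-\frac{r^THr}{r^T\Gamma r}.$$
The middle trace lies in $[0,\rho_j\operatorname{Tr}H]$. Replace the denominator by $Y=\max(r^T\Gamma r,\tilde\theta/2)$. By Lemma 2(a) this changes no step, except with probability $2ke^{-c\ell}$.

With $e=r^T\Gamma r-\tilde\theta$ we have $1/Y=1/\tilde\theta-e/\tilde\theta^2+O(e^2)$, and $e$ has sub-exponential norm $O(\sqrt{\rho_j})$. Moreover,
$$\mathrm E[e\,r^THr]=2\operatorname{Tr}H\Gamma+(\mathrm ER_{11}^4-3)\sum_lH_{ll}\Gamma_{ll}=O(\rho_j\operatorname{Tr}H).$$
Therefore
$$\operatorname{Tr}X(M_{j+1}-M_j)=\big(1-1/\tilde\theta+O(\rho_j)\big)\operatorname{Tr}H+\xi_j,\tag{4}$$
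where $\xi_j$ is a martingale difference with conditional sub-exponential norm $O(\|H\|_F+\sqrt{\rho_j}\operatorname{Tr}H)$.

The weights satisfy
$$\sum_i\rho_i\le C\log k,\quad \sum_{i\le j}\rho_i^2\le C\rho_j,\quad\sum_{i\le j}\rho_i^3\le C\rho_j^2,\quad\prod_{i<l\le j}(1+\rho_l)\le C\rho_j/\rho_i .$$
First take $X=\Sigma$. Then $H=\Gamma^2$, $\operatorname{Tr}H\le\rho_j\tilde\theta$, and $\xi_j$ has norm $O(\rho_j^{3/2})$. By (4) and Lemma 2(d), w.h.p.
$$|\theta_{j+1}-1|\le C\sqrt t\,\rho_j+\sum_{i\le j}\rho_i|\theta_i-1|.$$
The discrete Gronwall inequality gives $|\theta_{j+1}-1|\le C\sqrt t\,\rho_j\log k<1/2$. So there is no early stop, and the bracket in (4) is $O(\sqrt t\,\rho_j\log k)$.

For $X=vv^T$ we have $\operatorname{Tr}H\le\rho_j$. The drifts sum to $O(\sqrt t\log k/\ell)$ and the martingale is $O(\sqrt{t/\ell})$. For $X=B$ we have $H\preceq\Gamma$. The drifts sum to $O(\sqrt t\log^2k)$ and the martingale is $O(t)$. This proves (3).

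*Step 2: traces, and the upper bound in (a).* Take $\ell=\lceil Ct\log k\rceil$. Both $M_{k-\ell}$ and $M_k$ lie below the projector onto $F_{k-\ell}$. The deficits have trace $\ell\theta_{k-\ell}$ and at most $\ell$, respectively. So (3) with $B=\Sigma^{-1/2}S'\Sigma^{-1/2}$ gives
$$|\operatorname{Tr}S'(Q-G)|\le Ct\log^2k.\tag{5}$$

The upper bound in (a) is trivial if $k+s\ge d$. Otherwise apply Step 1 with $k+s$ in place of $k$ and $\ell=s$, at index $j=k$, and use $I-P\succeq M_k(\gamma)$ for all $\gamma\ge0$.

*Step 3: quadratic forms.* Suppose $\eta_\nu\le c$. Let $s=\lfloor\nu/2\rfloor$, $k'=k-s$, and $\ell=\lfloor c_1\nu\rfloor$ for a small constant $c_1$. We show that $J=k$ w.h.p.

By (2), $\lambda_{k'}\le2\lambda_k$, so $\gamma=\ell/(k'\lambda_{k'})\ge\ell/2$. Step 1 for $k'$ shows that $A=\Sigma^{1/2}M_{k'-\ell}(\gamma)^{1/2}$ has $\|A\|_F^2\le3\ell/(2\gamma)$. Also $\|A\|^2\le1/\gamma$.

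For a unit $u\in F_{k-\ell}$ we can write $\Sigma^{1/2}u=Ay$ with $\|y\|^2=1+\gamma u^T\Sigma u$. This vector is annihilated by the $s$ rows numbered $k'-\ell+1,\dots,k-\ell$, which are independent of $A$. Lemma 2(b) gives
$$s\,u^T\Sigma u\le C\ell\,(1/\gamma+u^T\Sigma u).$$
Choose $c_1$ so that $C\ell\le s/3$. Then $u^T\Sigma u\le1/(2\gamma)\le1/\ell$, so $J=k$. Hence $|v^T(P-\Sigma G)v|\le C\sqrt{t/\nu}$.

To make this error relative, normalise $\delta^TG\delta=1$ and consider $\Sigma^\sharp=\Sigma+\delta\delta^T$. Since $\mathrm{df}\le\mathrm{df}^\sharp\le\mathrm{df}+1$, (2) gives $\lambda_k\le\lambda_k^\sharp\le(1+2/\nu)\lambda_k$ and $\nu^\sharp\ge\nu/4-1/2$. Apply the preceding bound to $\Sigma^\sharp$ with $v=(\Sigma^\sharp)^{-1/2}\delta$. By the Sherman–Morrison formula it compares $q/(1+q)$, where $q=\delta^TQ\delta$, with $1/2+O(1/\nu)$. Thus
$$|\delta^T(Q-G)\delta|\le C\sqrt{t/\nu}\;\delta^TG\delta.\tag{6}$$

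*Step 4: the lower bound in (a).* Replace $\Sigma$ by $\Sigma\oplus\lambda_{k-s}I_{2s}$, pad $\delta$ with zeros, and append independent columns to $R$. This increases $R\Sigma R^T$, so it decreases $\delta^TQ\delta$. The enlarged problem has ridge parameter $\lambda_{k-s}$ and $\nu\ge s/2$. Apply (6) to it.

*Step 5: second-order terms.* Let $Q^x,G^x$ correspond to $\Sigma+xS$ for $0\le x\le1$. The associated $\nu$ stays within a factor of 2 of its value at $x=0$. For $X\succeq0$, simultaneous diagonalisation gives
$$\operatorname{Tr}XQ^x=\int_{[0,1]}\frac{d\mu(y)}{1+xy}$$
for a positive measure $\mu$.

The function $\operatorname{Tr}XG^x$ has the same form. By linearity it suffices to check this for $X=\delta\delta^T$. Apply (6) to $(\Sigma+xS)\otimes I_L$ and $\delta\otimes e_1$ with $kL$ rows. This leaves the ridge parameter unchanged and multiplies $\nu$ by $L$. Letting $L\to\infty$ exhibits $\delta^TG^x\delta$ as a limit of functions of the stated form. Weak compactness of the measures gives the representation.

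Now let $f(x)=\operatorname{Tr}X(Q^x-G^x)$ with $X=S'$ or $X=\delta\delta^T$. It is represented by a signed measure of total variation at most $M$, where $M=2k$ or $M=C\delta^TG\delta$ respectively. Thus $f$ is $M$-Lipschitz. On $[0,1/2]$ it is within $M/k$ of its Taylor polynomial of degree $\lceil\log_2k\rceil$.

Markov's inequality says that a polynomial $p$ of degree $m$ has $|p'(0)|\le4m^2\max_{[0,1/2]}|p|$. Hence
$$|f'(0)|\le C\log^2k\,\Big(\max_{0\le j\le k}|f(j/k)|+M/k\Big).$$
Since $-f'(0)=\operatorname{Tr}X(QSQ-G[S])$, applying (5) and (6) at the points $j/k$ proves (b) and (c). □

**Proof of Lemma 4.** We may assume that $k$ is large. Fix an orthogonal matrix $(V_1,V_2)$, where $V_1$ has $k$ columns, and put $x_j=V_1^Tr_j$ and $y_j=V_2^Tr_j$. Let $K$ solve $Kx_j=y_j$ for $j\le k$, with $K=0$ if the $x_j$ are linearly dependent. Let $K'$ be its Gaussian counterpart.

Let $a,b$ be fixed matrices of unit Frobenius norm. Let $f$ and its first four derivatives, with respect to the Frobenius norm, be bounded by 1. Steps 1–3 prove
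$$|\mathrm Ef(bKa)-\mathrm Ef(bK'a)|\le Ck^{-1/250}.\tag{7}$$
They also bound the probability that the $x_j$ are dependent by the same quantity.

*Step 1: the Gaussian law.* Let $\Gamma_1,\Gamma_2,\Gamma_3$ be independent standard Gaussian matrices, with $\Gamma_1$ of size $m\times m$. Given $\Gamma_1$, the matrix $b\Gamma_2\Gamma_1^{-1}a$ is matrix normal with covariances $B=bb^T$ and $a^T(\Gamma_1\Gamma_1^T)^{-1}a$.

By the Schur complement property of Wishart matrices, its law is unchanged if we increase $m$ and pad $a$ with zero rows. By rotation invariance it therefore depends only on $A=a^Ta$ and $B$. Call this law $\mathcal L(A,B)$, and let $\Psi(Z,A,B)$ be the mean of $f(Z+\cdot)$ under it.

Replace $a$ by $m^{-1/2}\Gamma_3A^{1/2}$, whose Gram matrix tends to $A$ as $m\to\infty$. This shows that $\mathcal L(A,B)$ is the limit law of
$$\sum_{i\le m}\theta_i\,g_ih_i^T,\qquad g_i\sim\mathcal N(0,B),\quad h_i\sim\mathcal N(0,A).$$
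Here $\theta$ lists the singular values of $m^{-1/2}\Gamma_1^{-1}$, and $\theta$, the $g_i$ and the $h_i$ are independent. By (1), $\Pr\{\|\theta\|>u\}\le C/u$.

For fixed $\theta$ with $\|\theta\|\le u$, where $u\ge1$, let $\Psi_\theta(Z,A,B)=\mathrm Ef(Z+\sum\theta_ig_ih_i^T)$. Differentiating in $B$ along $ee^T$ applies $\frac12\sum_i(e\cdot\nabla_{g_i})^2$ under the expectation, and likewise for $A$.

Each term of a first or second derivative of $\Psi_\theta$ thus contains at most four derivatives of $f$ and at most four of the vectors $g_i,h_i$. The coefficients of these terms sum to $O(u^4)$. So, for the norm $\|Z\|_F+\|A\|_1+\|B\|_1$, where $\|\cdot\|_1$ is the trace norm, both derivatives are bounded by
$$Cu^4(1+\operatorname{Tr}A+\operatorname{Tr}B)^2.\tag{8}$$

*Step 2: the first $k-\ell$ rows.* Put $\ell=\lceil k^{1/25}\rceil$. Let $\Pi_j$ project onto $\{x_1,\dots,x_j\}^\perp$. Let $K_j$ map $x_i$ to $y_i$ for $i\le j$, with $K_j\Pi_j=0$. With $m=k-j$ define
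$$Z_j=bK_ja,\qquad A_j=\tfrac km\,a^T\Pi_ja,\qquad B_j=\tfrac mk\,b(I+K_jK_j^T)b^T.$$
For the next row $(x,y)$ put
$$\alpha=\sqrt{k/m}\;a^T\Pi_jx,\qquad \beta=\sqrt{m/k}\;b(y-K_jx),\qquad \chi=\|\Pi_jx\|^2.$$
Given the past, $\alpha$ and $\beta$ are centred and uncorrelated, with covariances $A_j$ and $B_j$. The recursion $K_{j+1}=K_j+(y-K_jx)(\Pi_jx)^T/\chi$ of Greville (1960) gives
$$Z_{j+1}=Z_j+\frac{\beta\alpha^T}\chi,\quad A_{j+1}=\frac m{m-1}\Big(A_j-\frac{\alpha\alpha^T}\chi\Big),\quad B_{j+1}=\frac{m-1}m\Big(B_j+\frac{\beta\beta^T}\chi\Big).$$

Freeze the triple just before any step with $\chi<m/2$. By Lemma 2(a), this happens by time $k-\ell$ with probability at most $Ce^{-c\ell}$. Also $\mathbf 1_{\chi\ge m/2}/\chi-1/m$ is $O_p(m^{-3/2})$ in $L^p$. The three increments therefore have the conditionally centred leading terms
$$\beta\alpha^T/m,\qquad(A_j-\alpha\alpha^T)/m,\qquad(\beta\beta^T-B_j)/m.$$
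Measure them in trace norm, relative to $\sqrt{\operatorname{Tr}A_j\operatorname{Tr}B_j}$, $\operatorname{Tr}A_j$ and $\operatorname{Tr}B_j$ respectively. In conditional $L^p$, the leading terms are then $O_p(1/m)$ and the remainders are $O_p(m^{-3/2})$.

So for integer $p$, the $p$-th moments of $\operatorname{Tr}A_j$ and $\operatorname{Tr}B_j$ grow by a factor of at most $1+C_pm^{-3/2}$ per step. Summing the increments of $Z_j$ as well, we obtain
$$\operatorname{Tr}A_j+\operatorname{Tr}B_j=O_p(1),\qquad\|Z_j\|_F=O_p(\log k)\qquad\text{in }L^p.\tag{9}$$

By Taylor's theorem, (8) and (9), each step changes $\mathrm E\Psi_\theta(Z_j,A_j,B_j)$ by $O(u^4m^{-3/2})$. Sum over the steps, average over $\theta$, pass to the limit of Step 1, and take $u=\ell^{1/10}$. For $j=k-\ell$ this gives
$$|\mathrm E\Psi(Z_j,A_j,B_j)-\mathrm Ef(bK'a)|\le C\ell^{-1/10}.\tag{10}$$

*Step 3: the last $\ell$ rows.* Condition on the first $j=k-\ell$ rows, and suppose there was no freezing. Let the columns of $O$ be an orthonormal basis of the range of $\Pi_j$. Let $\Xi$ and $Y$ have columns $O^Tx_i$ and $\sqrt{\ell/k}\,b(y_i-K_jx_i)$ for $i>j$. Then
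$$bKa=Z_j+Y\Xi^{-1}\tilde a,\qquad\tilde a=\sqrt{k/\ell}\,O^Ta,\qquad\tilde a^T\tilde a=A_j.$$
If the last rows were Gaussian, $Y$ and $\Xi$ would be independent, and the conditional mean of $f(bKa)$ would be $\Psi(Z_j,A_j,B_j)$.

Take a smooth cutoff $0\le\psi\le1$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put
$$g(Y,\Xi)=f(Z_j+Y\Xi^{-1}\tilde a)\,\psi(\|\Xi^{-1}\|_F^2/\ell^2).$$
Its third derivative is at most $C\ell^6(1+\|Y\|_F)^3(1+\|\tilde a\|_F)^3$.

An entry in column $l$ of the last rows enters $(Y,\Xi)$ linearly, with a coefficient of norm
$$c_l\le\|\Pi_jV_1^Te_l\|+\sqrt{\ell/k}\,\big(\|bK_jV_1^Te_l\|+\|bV_2^Te_l\|\big).$$
Apply (9) with $a$ a multiple of $V_1^Te_l$. On the event of no freezing, $c_l$ has $L^p$ norm at most $C_p\sqrt{\ell/k}\,(\|V_1^Te_l\|\log k+\|bV_2^Te_l\|)$. Furthermore, $\sum_l\|V_1^Te_l\|^3\le k$ and $\sum_l\|bV_2^Te_l\|^3\le1$.

Replace the entries of the last rows by Gaussians one at a time, as in Lindeberg's method. Throughout, $\|Y\|_F$ has conditional $L^p$ norm $O_p(\sqrt{\ell\operatorname{Tr}B_j})$. By Hölder's inequality and (9), the total change in $\mathrm Eg$ is at most
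$$C\,\ell\cdot\ell^6\cdot\ell^{3/2}\cdot(\ell/k)^{3/2}\,k\log^3k=C\ell^{10}k^{-1/2}\log^3k.$$
Removing the cutoff costs $O(\ell^{-1/2})$ for Gaussian rows, by (1). Taking $f=1$ transfers this estimate to the original rows. Together with (10), this proves (7).

*Step 4: trimming the spectrum.* Take $t=\log k$ and $\gamma=10^{-4}$. If $\nu\ge k^\gamma$, the lemma follows from Lemma 3(c). So assume $\nu<k^\gamma$, and scale $\Sigma$ so that $\lambda_k=1$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues, let $\kappa_i=\sigma_i/(1+\sigma_i)$, and put
$$h=\sum_{i\le k}(1-\kappa_i)=\sum_{i>k}\kappa_i.$$
Then $\nu\ge\kappa_kh+(1-\kappa_{k+1})h\ge h$.

Let $s=\lceil k^{4\gamma}\rceil$. Form $\tilde\Sigma$ by replacing $\sigma_i$ with $\max(\sigma_i,s^{-2})$ for $i\le k$, and with $\min(\sigma_i,s^2)$ for $i>k$. The set $\mathcal I$ of altered indices has at most $2\nu$ elements. If it is non-empty, then $h\ge1/2$ and exactly one of the following cases occurs. We write $\tilde P$ for the projector associated with $\tilde\Sigma$, with entries taken in the eigenbasis.

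- If $\sigma_k<s^{-2}$, then $\widetilde{\mathrm{df}}(1/(6s))\ge k-h+3sh\ge k+s$. Lemma 3(a) gives $\tilde P_{ii}\le6/s+C\eta_s$ for $i\in\mathcal I$.
- If $\sigma_{k+1}>s^2$, then $\widetilde{\mathrm{df}}(6s)\le k-3sh+h\le k-s$. Lemma 3(a) gives $1-\tilde P_{ii}\le6/s+C\eta_s$ for $i\in\mathcal I$.

With $T=\Sigma^{1/2}\tilde\Sigma^{-1/2}$ we have
$$(I-P)\tilde P=(I-P)(I-T)\tilde P,\qquad P(I-\tilde P)=P(I-T^{-1})(I-\tilde P).$$
Both matrices have norm $\|P-\tilde P\|$, because the projectors have equal rank. Use the first identity in the first case and the second in the second. This gives, w.h.p.,
$$\|P-\tilde P\|^2\le C\nu\eta_s\le Ck^{-\gamma/2}.$$

*Step 5: conclusion.* The pair in the lemma is $(v^TPv,\ v^TPS_0Pv)$, where $v=\Sigma^{-1/2}\delta$ and $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$ have norm at most 1. By Step 4 we may replace $P$ with $\tilde P$.

Split the eigenvectors of $\tilde\Sigma$ after the $k$-th into $(V_1,V_2)$, with eigenvalue blocks $\Lambda_1,\Lambda_2$. Both $\operatorname{Tr}\Lambda_1^{-1}$ and $\operatorname{Tr}\Lambda_2$ are at most $2s^2h\le Ck^{9\gamma}$. The range of $\tilde P$ is the graph of $Z=\Lambda_2^{1/2}K\Lambda_1^{-1/2}$, so
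$$\tilde P=\begin{pmatrix}0&0\\0&I\end{pmatrix}+\begin{pmatrix}I&0\\0&-I\end{pmatrix}\begin{pmatrix}I&-Z^T\\Z&I\end{pmatrix}^{-1}.$$
The inverse has norm at most 1, so the first four derivatives of $\tilde P$ in $Z$ are bounded by absolute constants.

Consider a test function of the pair that is bounded by 1 together with its first four derivatives. By (7), its means under $R$ and $R'$ differ by at most $\varepsilon=Ck^{36\gamma-1/250}$, a negative power of $k$. Smoothing indicator functions at scale $\varepsilon^{1/5}$ bounds the Prokhorov distance by $C\varepsilon^{1/5}$. Strassen's coupling theorem completes the proof. □

## 3. Application to the error of compressive Fisher discriminant classification

Let $x\mid y=i\sim\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i\succ0$, let $\pi_i=\Pr(y=i)$, and put $\delta=\mu_1-\mu_0$. The training set is independent of $R$, and we condition on its class sizes $N_0,N_1\ge2$. Put $n_i=N_i-1$ and $n=n_0+n_1$, and assume $k<n$.

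Let $\hat\mu_i$ be the sample means and $\hat\Sigma$ the pooled covariance with divisor $n$. The choice of divisor does not affect the classifier, which is
$$\hat h^R(x)=\mathbf 1\Big\{w^T\Big(x-\frac{\hat\mu_0+\hat\mu_1}2\Big)>0\Big\},\qquad w=R^T(R\hat\Sigma R^T)^{-1}R(\hat\mu_1-\hat\mu_0).$$
With $\Phi$ the standard normal distribution function, its error is $\mathrm{Err}(R)=\sum_i\pi_i\Phi(-z_i)$, where
$$z_i=\frac{A_i}{2\sqrt{B_i}},\qquad A_i=(-1)^iw^T(\hat\mu_0+\hat\mu_1-2\mu_i),\qquad B_i=w^T\Sigma_iw.$$

The error is governed by a reweighted pooled covariance $\Sigma=a_0\Sigma_0+a_1\Sigma_1$, to which $G$, $Q$, $\nu$ and $\lambda_m$ now refer. Put
$$\tau_i=\operatorname{Tr}\Sigma_iG,\qquad \tau_{ij}=\operatorname{Tr}\Sigma_iG[\Sigma_j],\qquad b_i=\tau_i/N_i.$$
The weights are defined by
$$a_i(n+\tau_i)=n_i,\qquad i=0,1.\tag{11}$$

These equations have a unique positive solution. Since $a_0\tau_0+a_1\tau_1=k$, their sum says $a_0+a_1=1-k/n$. The quantity $a_0\tau_0$ depends only on $a_0/a_1$, and its derivative in $a_1$ is $-a_0\tau_{01}\le0$. So $a_0(n+\tau_0)$ increases strictly and continuously from 0 to $n$ along this segment.

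For $p=(p_0,p_1)$ with non-negative entries, define $D$, $V_0$ and $V_1$ by
$$D=a_0p_0+a_1p_1+b_0+b_1,\qquad V_i=p_i+\sum_{j=0}^1\tau_{ij}\Big(\frac1{N_j}+\frac{a_j^2V_j}{n_j}\Big).\tag{12}$$
Section 3.1 shows that this $2\times2$ system has a unique solution, which is positive. We use a deterministic and a random choice of $p$:
$$\bar p_i=\delta^TG[\Sigma_i]\delta,\qquad p_i^R=\delta^TQ\Sigma_iQ\delta .$$

**Theorem 6 [Two-sided generalisation error bound for compressive FLD]** *Suppose $\min(a_0,a_1)\ge c_0>0$.*

*(a) Let $(p,\eta)$ be either $(\bar p,\eta_\nu)$ or $(p^R,\eta_k)$, and suppose $\eta\le c$. With probability at least $1-e^{-t}$ over $R$ and $\mathcal T_N$,*
$$|A_i-(D-2b_i)|+|B_i-V_i|\le C\eta D,\qquad i=0,1,\tag{13}$$
*and*
$$\Big|\mathrm{Err}(R)-\sum_{i=0}^1\pi_i\,\Phi\Big(-\frac{D-2b_i}{2\sqrt{V_i}}\Big)\Big|\le C\eta\,(1+1/D).\tag{14}$$

*(b) Whatever the value of $\nu$, $R$ can be coupled with a standard Gaussian $R'$ so that, with probability at least $1-Ck^{-c}$,*
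$$|\mathrm{Err}(R)-\mathrm{Err}(R')|\le Ck^{-c}(1+1/D_*),\qquad D_*=\delta^TG_{k/2}\delta+k/n.$$

By (11), $(n_i-k)/n\le a_i\le n_i/n$. So the hypothesis holds for **all** pairs of covariances when $k\le\min(n_0,n_1)-c_0n$.

It also holds for $k$ up to any fixed fraction of $n$ below one if the class sizes are comparable and $\Sigma_0,\Sigma_1$ are within constant multiples of each other. In that case $\tau_0$ and $\tau_1$ are comparable, and hence so are $a_0$ and $a_1$. The factors $1/D$ and $1/D_*$ are large only when $k\ll n$ and the projected classes are barely separated.

The theorem yields the following bounds, which have no condition on $\nu$.

**Corollary 7 (Bounds in terms of the effective dimension)** *Suppose $\min(a_0,a_1)\ge c_0$, and let $s<k$ be a positive integer with $\eta_s\le c$. Let $\bar\Sigma=(n_0\Sigma_0+n_1\Sigma_1)/n$, and let $\bar G_{k-s}$ be the matrix of Definition 1 for $\bar\Sigma$. Take any $\Delta\ge0$ with $\Delta^2\le\delta^T\bar G_{k-s}\delta$, for instance*
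$$\Delta^2=\frac{(k-s)\,\|\mu_1-\mu_0\|^2}{\operatorname{Tr}\bar\Sigma+(k-s)\lambda_{\max}(\bar\Sigma)}.\tag{15}$$
*The following hold w.h.p.*

*(i) If $\Sigma_0=\Sigma_1$, then*
$$z_i\ge\frac12\sqrt{1-\frac kn}\;\frac{\Delta^2+k/N_{1-i}-k/N_i}{\sqrt{\Delta^2+k/N_0+k/N_1}}-C\eta_s(1+\Delta).$$

*(ii) For arbitrary $\Sigma_0,\Sigma_1$, if $k\le n_i/4$ and $\Delta_i^2:=n_i\Delta^2/n\ge4k/N_i$, then*
$$z_i\ge\frac{1-C\eta_s}2\sqrt{1-\frac k{n_i}}\;\frac{\Delta_i^2-k/N_i}{\sqrt{\Delta_i^2+k/N_i}}.$$

The expression in (i) is the classical Deev–Raudys formula for $k$-dimensional FLD (see Raudys & Young, 2004), evaluated at a ridge-regularised Mahalanobis distance. Ignoring deviation terms, the bound of Kabán (2015) has $(\sqrt{\operatorname{Tr}\bar\Sigma}+\sqrt{k\lambda_{\max}(\bar\Sigma)})^2$ in place of the denominator of (15). It also has the smaller factor $(n-k)/(n+k)$ in place of $\sqrt{1-k/n}$.

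Part (ii) removes the condition number. For large samples it gives $z_i\ge(1-C\eta_s)\sqrt{\pi_i}\,\Delta/2$. So misspecification costs class $i$ at most a factor $\sqrt{\pi_i}$, however different the covariances are.

Neither leading term can be improved, even with the choice (15). Let $\bar\Sigma$ have eigenvalue 1 along $\delta$ and $d-1\ge k^2$ further eigenvalues equal to $\rho k/(d-1)$, for a fixed $\rho>0$. Take $s=\lceil k^{2/3}\rceil$ and $t=\log k$, and let $k\to\infty$. For $\bar\Sigma$ we have $\lambda_k\to\rho$ and $\nu\sim k$, and (15) is asymptotic to $\delta^T\bar G_k\delta$. Theorem 6(a) then gives asymptotic equality in (i).

For (ii), take $\Sigma_{1-i}=\epsilon\Sigma_i$ with $\epsilon\to0$. In this limit
$$a_i=\frac{n_i-k}{n},\quad a_ib_i=\frac k{N_i},\quad b_{1-i}=0,\quad V_i=\frac{D}{a_i(1-k/n_i)},$$
and $a_iD\sim\Delta_i^2+k/N_i$. This gives asymptotic equality in (ii).

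**Example 2** The gain over the earlier bound can be unbounded. Let $N\to\infty$ with fixed class proportions.

- Take $\Sigma_0=\Sigma_1=\operatorname{diag}(j^{-2})$ and $\delta=k^{-1/2}e_k$. The large-sample bound of Kabán (2015, Corollary 7) tends to $1/2$ as $k$ grows. Here $\lambda_{k/2}\le C/k^2$, so (i) gives an error of at most $e^{-ck}$.
- Take $\Sigma_0=\operatorname{diag}(j^{-2})$ and $\Sigma_1=\operatorname{diag}(j^{-4})$, with $\|\delta\|$ fixed. The condition number in the earlier bound is $d^2$, so that bound tends to $1/2$ as $d$ grows. For large $k$, (ii) gives $z_i\ge c\|\delta\|$ for every $d$.

### 3.1. Proof of Theorem 6: reduction to the projected space

Put $\omega_i=na_i/n_i=1-a_i\tau_i/n_i\in[c_0,1]$. In the unknowns $a_iV_i$, the system (12) has the non-negative coefficient matrix $(a_ia_j\tau_{ij}/n_j)$. Since $\sum_ia_i\tau_{ij}=\tau_j$, its column sums are $1-\omega_j\le1-c_0$. The system therefore has a non-negative solution operator of bounded norm. Summing its equations gives
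$$\omega_0a_0V_0+\omega_1a_1V_1=D.\tag{16}$$
We also have $ck/n\le b_0+b_1\le Ck/n$, because $a_0\tau_0+a_1\tau_1=k$.

Until Section 3.5 we take $(p,\eta)=(p^R,\eta_k)$. FLD is affine equivariant, so we may condition on $R$ and choose coordinates in $\mathbb R^k$ in which $R\Sigma R^T=I$. The projected covariances then satisfy $a_0S_0+a_1S_1=I$, so we may take both to be diagonal.

The projected mean difference $m$ satisfies $m^TS_im=p_i$ and $\|m\|^2=q:=\delta^TQ\delta$. By Lemma 3(b), w.h.p.
$$\operatorname{Tr}S_i=\tau_i+O(k\eta),\qquad\operatorname{Tr}S_iS_j=\tau_{ij}+O(k\eta).\tag{17}$$
Fix such an $R$.

The pooled sample covariance is $W=W_0+W_1=XX^T$, where $X$ has independent columns, $n_i$ of them with law $\mathcal N(0,S_i/n)$. It is independent of the errors $e_i\sim\mathcal N(0,S_i/N_i)$ in the sample means. Write $U=W^{-1}$.

### 3.2. Upper bound on $\|U\|$

By (11) and (17), $\operatorname{Tr}a_iS_i\le n_i-c_0n/2$. So at most $n_i-c_0n/4$ diagonal entries of $a_iS_i$ exceed $1-c_0/8$. Assign those coordinates to a set $I_i$.

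Since $k\le n-2c_0n$, the remaining coordinates can be shared between $I_0$ and $I_1$ while keeping $|I_i|\le n_i-c_0n/4$. On $I_i$, the diagonal entries of $S_i$ are at least $c_0/8$.

Let $L\ge C$. Then $\|X\|\le L$ except with probability $L^{-n}$. We use a standard net argument. Suppose $\mathcal S$ is a set of unit vectors in an $l$-dimensional space. Suppose also that, for each $u\in\mathcal S$, at least $l'\ge l+cn$ of the independent coordinates of $X^Tu$ have variance at least $L^{-2C_1}/n$. A $(\rho/L)$-net of $\mathcal S$ and the Gaussian small-ball bound give
$$\Pr\Big\{\|X\|\le L,\ \inf_{\mathcal S}\|X^Tu\|<\rho\Big\}\le(CL/\rho)^l\,(CL^{C_1}\rho)^{l'}\le L^{-n}$$
for $\rho=L^{-C_2}$, where $C_2$ is large enough in terms of $C_1$ and $c$.

Apply this first to the unit vectors supported on $I_i$, with $l'=n_i$. Since $\|X\|\le L$, the resulting lower bound extends, with a constant loss, to unit vectors whose part outside $I_i$ has norm at most $L^{-C_2-1}/4$.

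Every remaining unit vector has norm at least $L^{-C_2-1}/4$ on both $I_0$ and $I_1$. The net argument applies to these with $l=k$, $l'=n$ and a larger $C_1$. Hence $\Pr\{\|U\|>L^C\}\le4L^{-n}$ for all $L\ge C$. It follows that $\|U\|$ and $\|X\|$ have $L^r$ norms at most $C$ for all $r\le cn$. The same proof works with one column of $X$ removed.

### 3.3. The effect of covariance estimation

Fix unit vectors $u,v$ and put $F=Uvv^TU$. We show that w.h.p.
$$u^TUv=u^Tv+O(\eta),\qquad\operatorname{Tr}S_iF=v^TS_iv+\sum_j\frac{a_j^2\tau_{ij}}{n_j}\operatorname{Tr}S_jF+O(\eta).\tag{18}$$
Equations of this type are familiar from the asymptotic theory of mixture sample covariances (Benaych-Georges & Couillet, 2016).

Consider $u^TUv$, $\operatorname{Tr}S_iF$, $\operatorname{Tr}W_iF$ and $n^{-1}\operatorname{Tr}W_iU$. Their gradients in the underlying standard Gaussian variables are at most $n^{-1/2}$ times a fixed polynomial in $\|U\|$ and $\|X\|$. By Lemma 2(e) and Section 3.2, each differs from its mean by $O(\sqrt{r/n})$ in $L^r$ for $2\le r\le cn$. Each is therefore within $O(\eta)$ of its mean w.h.p., and it suffices to prove (18) for the means.

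Gaussian integration by parts in the columns of $X$, that is, the Stein–Haff identity (Haff, 1979), gives
$$n\,\mathrm E[W_iU]=S_i\,\mathrm E\big[(n_i-\operatorname{Tr}W_iU)U-UW_iU\big],\tag{19}$$
$$n\,\mathrm E[W_iF]=S_i\,\mathrm E\big[(n_i-\operatorname{Tr}W_iU)F-(\operatorname{Tr}W_iF)U-UW_iF-FW_iU\big].\tag{20}$$

Let $\alpha_i=(n_i-\mathrm E\operatorname{Tr}W_iU)/n$, so that $\alpha_0+\alpha_1=1-k/n$. A column $x$ of $X$ satisfies $1-x^TUx=1/(1+x^T(W-xx^T)^{-1}x)$. By Jensen's inequality and Section 3.2 this has mean at least $c$, so $\alpha_i\ge c$.

By (19), $\mathrm E[W_iU]=\alpha_iS_i\mathrm EU+O(n^{-1/2})$ in operator norm. Summing over $i$ gives
$$\mathrm EU=(\alpha_0S_0+\alpha_1S_1)^{-1}+O(n^{-1/2}).$$
Taking the trace for $i=0$ then gives
$$\alpha_0+\tfrac1n\operatorname{Tr}\alpha_0S_0(\alpha_0S_0+\alpha_1S_1)^{-1}=n_0/n+O(n^{-1/2}).$$
By (11) and (17), $(a_0,a_1)$ satisfies this equation up to $O(\eta)$. On the segment $\alpha_0+\alpha_1=1-k/n$, the left side has slope at least 1 in $\alpha_0$. Hence $\alpha_i=a_i+O(\eta)$ and $\mathrm EU=I+O(\eta)$. This proves the first half of (18).

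Let $\beta_i=\mathrm E\operatorname{Tr}W_iF=O(1)$. Since $F$ has rank one and $\operatorname{Tr}S_i\le Cn$, (20) gives
$$\mathrm E[W_iF]=a_iS_i\,\mathrm EF-\beta_iS_i/n+O(\eta)\quad\text{in trace norm}.$$
Taking the trace and using (11) and (17), we get $\beta_i=(na_i^2/n_i)\,\mathrm E\operatorname{Tr}S_iF+O(\eta)$. Summing over $i$ instead, and using $WF=vv^TU$, we get
$$\mathrm EF=vv^T+\sum_j\beta_jS_j/n+O(\eta)\quad\text{in trace norm}.$$
Multiplying by $S_i$, taking the trace and using (17) proves the second half of (18).

### 3.4. The effect of mean estimation

With $\hat m=m+e_1-e_0$ we have
$$A_i=\hat m^TU\big(m+(-1)^i(e_0+e_1)\big),\qquad B_i=\hat m^TUS_iU\hat m .$$
Gaussian tail bounds, Lemma 2(a) and (17) give, w.h.p.,
$$\hat m^T\big(m+(-1)^i(e_0+e_1)\big)=q+b_{1-i}-b_i+O(\eta D),$$
$$\hat m^TS_i\hat m=p_i+\sum_j\tau_{ij}/N_j+O(\eta D).$$
Indeed, the errors are $O(\sqrt{qt/n}+\sqrt{kt}/n+k\eta/n)$, and $D$ is of order $q+k/n$.

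The vectors involved have squared norms $O(D)$ and are independent of $U$. Applying (18) to them shows that $A_i=D-2b_i+O(\eta D)$, and that $(B_0,B_1)$ solves (12) up to $O(\eta D)$. The solution operator is bounded, so (13) holds for $p=p^R$.

### 3.5. Completing the proofs

**Theorem 6(a).** If $\eta_\nu\le c$, Lemma 3(c) gives $|p_i^R-\bar p_i|\le C\eta_\nu\delta^TG\delta$. Since $\delta^TG\delta=a_0\bar p_0+a_1\bar p_1$ and $\eta_k\le\eta_\nu$, (13) holds for $\bar p$ too.

The passage from (13) to (14) is deterministic. Consider the function $\Phi(-A/(2\sqrt B))$.

If $b_i\le D/4$, then $A\ge D/4$ between the two points being compared. The partial derivatives in $A$ and $B$ are bounded by $C/A$ and $C/A^2$. So the function changes by $O(\eta+\eta/D)$.

If $b_i>D/4$, then $D\le C$ and $\tau_i\ge ck$. The Cauchy–Schwarz inequality for the positive semidefinite form $(S,S')\mapsto\operatorname{Tr}S'G[S]$ gives $\tau_i^2\le k\tau_{ii}$. Hence $V_i\ge\tau_{ii}/N_i\ge cD$. The partial derivatives are also bounded by $C/\sqrt B$ and $C/B$, so the function changes by $O(\eta)$. This proves (14).

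**Theorem 6(b).** Take $t=\log k$, with $k$ large. Apply Lemma 4 to $\Sigma+\delta\delta^T$ with $S=a_0\Sigma_0$. By the Sherman–Morrison formula, the pair in that lemma is
$$\Big(\frac q{1+q},\ \frac{a_0p_0^R}{(1+q)^2}\Big).$$
Couple it with its Gaussian counterpart to within $\varepsilon=Ck^{-c}$, where we may assume $\varepsilon\ge\eta_k$. Primes will denote quantities for $R'$. Lemma 3(a) with $s=\lfloor k/2\rfloor$ gives $D'\ge cD_*$ w.h.p.

If $1+q'>\varepsilon^{-1/6}$, then both $q$ and $q'$ are at least $c\varepsilon^{-1/6}$. By (13) and (16), both errors are at most $\exp(-c\varepsilon^{-1/6})$.

Otherwise $|p_i^R-p_i^{R'}|\le C\varepsilon(1+q')^3\le C\sqrt\varepsilon$. So (13) holds for both classifiers with the same $p=p^{R'}$, and with $\eta$ replaced by $C\sqrt\varepsilon(1+1/D_*)$. By the deterministic argument above, their errors differ by at most $C\sqrt\varepsilon(1+1/D_*)^2$. The difference is also at most 1, so it is bounded by the square root of this quantity. ∎

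**Corollary 7.** The choice (15) is admissible because $\lambda_m\le\operatorname{Tr}\bar\Sigma/m$ for the matrix $\bar\Sigma$. Let $\bar q=\delta^TR^T(R\bar\Sigma R^T)^{-1}R\delta$. Lemma 3(a) gives $\bar q\ge(1-C\eta_s)\Delta^2$. We use (13) with $p=p^R$.

For (i), $\omega_0=\omega_1=\omega:=1-k/n$. Hence $\omega b_i=k/N_i$ and $\omega D=\bar q+k/N_0+k/N_1$. By (16), $V_i=D/\omega^2$. Therefore
$$z_i\ge\frac{\omega(D-2b_i)}{2\sqrt D}-C\eta_s\sqrt D.$$
The right side increases with $D$, so the lower bound on $\bar q$ gives (i).

For (ii), take $i=0$ and use the coordinates of Section 3.1. There $\bar\Sigma$ becomes $\sum_ja_jS_j/\omega_j$. Its inverse is at most $\sum_j\omega_ja_jS_j$, by the inequality between harmonic and arithmetic means.

Put $q_0=\bar q/\omega_0$ and $h=\omega_1a_1p_1\le q$. Since $\omega_0\ge1-k/n_0\ge3/4$,
$$q_0\le q+(1/\omega_0-1/\omega_1)h\le q+h/3.$$
By (16) and $V_1\ge p_1$, we have $\omega_0a_0V_0\le D-h$. Also $a_0q_0\ge(1-C\eta_s)\Delta_0^2$ and $a_0b_0\le k/N_0$, so $q_0\ge3b_0$. Hence $D\ge q\ge3q_0/4$ and $D-2b_0\ge D/9$.

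We claim that
$$\frac{D-2b_0}{\sqrt{D-h}}\ge\frac{q_0-b_0}{\sqrt{q_0+b_0}}.\tag{21}$$
Let $x=q_0+b_0-D$, so that $x\le h/3$. If $x\le0$, the claim follows because $(D-2b_0)/\sqrt D$ increases with $D$. If $x>0$, the left side is at least $(q_0-b_0-x)/\sqrt{q_0+b_0-4x}$, and the claim follows from
$$\Big(1-\frac x{q_0-b_0}\Big)^2\ge1-\frac{2x}{q_0-b_0}\ge1-\frac{4x}{q_0+b_0}.$$

Let $\zeta$ be $\frac12\sqrt{\omega_0a_0}$ times the right side of (21). Then $(D-2b_0)/(2\sqrt{V_0})\ge\zeta$ and $\zeta^2\le D$. By (13), $z_0>0$ and
$$z_0^{-2}\le(1+C\eta_k)\zeta^{-2}+C\eta_k/D\le(1+C\eta_k)\zeta^{-2}.$$
Inserting the bounds on $\omega_0$, $a_0q_0$ and $a_0b_0$ into $\zeta$ proves (ii). ∎

## 4. Conclusions

The error of compressive FLD with unequal covariances is described by two class weights, one ridge parameter and a $2\times2$ linear system. The description is two-sided and free of the ambient dimension. It gives effective-dimension bounds with optimal leading terms, and it shows that covariance misspecification has a bounded price. Sub-Gaussian projections obey the same formula as Gaussian ones, and have asymptotically the same error distribution even where no deterministic formula exists.

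Our constants are not explicit and $k$ must be large, so the bound of Kabán (2015) remains of use for small $k$. We have not optimised the logarithmic factors, and the exponent in Theorem 6(b) is very small. We have also not treated non-Gaussian classes, or the regime in which a weight $a_i$ tends to zero.
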